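\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\ind}[1]{I\left\{#1\right\}}
\def\qed{\rule{2mm}{2mm}}

\begin{document}

\title{A Short Proof of FDR Control \\ for Graphically Structured Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When hypotheses are arranged in a directed acyclic graph (DAG), one often
wishes to reject a hypothesis only together with its ancestors. Guo, Lynch and
Romano (2018) constructed such a procedure, called DAG GELS, and proved that
under independence it controls a class of error rates containing the false
discovery rate (FDR) and the per-family error rate (PFER). Their proof combines
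a general theorem on positively dependent error measures with four inductions.
In this paper, we give a self-contained proof, about one page long, that needs
neither the general theorem nor the inductions. The error contributed by a true
null hypothesis is bounded by its weight times the probability that it belongs
to a certain random antichain. The total weight of any antichain is bounded in
turn, because a random path meets the antichain at most once. The proof covers
every DAG, every value of the tuning parameter and every error rate in the
original theorem.
\end{abstract}

\noindent KEY WORDS: Antichain, DAG, false discovery rate, leave-one-out
argument, multiple testing, per-family error rate.

\section{Introduction}

Hypotheses in genomics and in clinical trials often come with a partial order,
described by a directed acyclic graph (DAG), and a list of discoveries is
easier to interpret when it respects that order. In this paper, we revisit a
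procedure that produces such a list with control of the false discovery rate
(FDR) of Benjamini and Hochberg (1995), and we give a simple reason for its
validity.

For the familywise error rate, Meinshausen (2008) treated trees, while Goeman
and Mansmann (2008) and Meijer and Goeman (2015) treated DAGs. For the FDR,
Lynch and Guo (2016) gave top-down procedures for trees, which Ramdas et al.\
(2019) extended to DAGs; both papers argue by induction from the leaves upward.
Building on Lynch (2014), Guo, Lynch and Romano (2018), hereafter GLR,
introduced a general large-scale testing (GELS) procedure and applied it to
DAGs. Their main result, Theorem 5.1, says that the resulting DAG GELS
procedure controls a class of error rates, including the FDR and the per-family
error rate (PFER), under independence.

The proof in GLR has four parts. An induction over the $p$-values establishes a
multivariate positive dependence property (their Lemma 3.1). A telescoping
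argument turns that property into an error bound $\alpha\sum_i c_i$ (their
Theorem 3.1), where in the DAG case $c_i$ involves a product over the true null
ancestors of $H_i$. Two inductions over depth give conservation laws for a flow
on the graph (their Lemma 4.1). A fourth induction, over descendants, uses
these laws to show that $\sum_i c_i\le 1$. We know of no other proof in the
literature. For the FDR, the first two parts can be replaced by the dependency
control lemma of Blanchard and Roquain (2008), but this leaves all three
inductions on the graph. Recent theorems for data-dependent weights (Bogomolov
and Nandi, 2025, Theorem 1; Ignatiadis et al., 2026, Theorem 3.4) do not remove
them either. These theorems assume a bound on the expected total weight of the
true nulls, and that bound is the main difficulty here.

Our proof of the same result (Theorem \ref{THM_MAIN}) never forms the constants
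$c_i$. We give each hypothesis a cutoff $q_i$, which is implicit in its
critical constant, and consider the topmost hypotheses whose $p$-values exceed
their cutoffs. They form an antichain. The error rate is at most $\alpha$ times
the expected weight of this antichain, and the weight of every antichain is at
most one (Lemma \ref{LEM_ANTICHAIN}).

The contribution is the choice of this antichain; the tools are classical.
Replacing one $p$-value by zero is the usual leave-one-out device (see, e.g.,
Benjamini et al., 2006; Sarkar, 2008). Trading a factor $1-q$ for the event
that a null $p$-value exceeds $q$ is the idea behind the adaptive procedure of
Storey et al.\ (2004). Bounding an antichain by means of a random chain is
Lubell's (1966) proof of Sperner's theorem. Our random path is the water flow
of Lynch (2014) and GLR read as a Markov chain; Rote (2026), following Pitt,
uses such a reading in a counting problem. Finally, a deterministic antichain,
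that of the topmost true nulls, underlies the familywise error bound of
Meinshausen (2008).

Section 2 fixes notation. Section 3 recalls the GELS procedure and, for
completeness, the general theorem of GLR about it. Section 4 describes the
graph and its weights, Section 5 states the main theorem, and Section 6
concludes. Proofs are collected in Section 7. The entire proof of the main
theorem is in Sections \ref{SEC_LEMMA} and \ref{SEC_MAIN}.

\section{Preliminaries}

Let $H_1,\dots,H_m$ be null hypotheses with $p$-values $P_1,\dots,P_m\in[0,1]$,
and let $I_0$ index the true ones. Throughout,
\begin{equation}\label{EQN_VALID}
\Pr(P_i\le p)\le p \quad\text{for all } p\ge 0 \text{ and } i\in I_0 .
\end{equation}
We write $P_{-i}$ for the vector $(P_j)_{j\ne i}$.

Suppose a procedure makes $R$ rejections, of which $V$ are false. Fix a level
$\alpha>0$ and a non-increasing function $W:\{0,\dots,m\}\to[0,1]$. The error
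rate of interest is $E(W(R)V)$. It is the FDR when $W(r)=1/\max(r,1)$ and the
PFER when $W\equiv 1$. Put $\beta_r=\alpha/W(r)$, with $\beta_r=\infty$ if
$W(r)=0$, so that $\beta_0\le\dots\le\beta_m$.

\section{The General Procedure}

A \emph{base procedure} is a testing rule indexed by a level $\beta$, whose
number of rejections $R_{base}(\beta)$ is non-decreasing in $\beta$.

\begin{definition}\label{DEF_GELS} \emph{(The GELS Procedure of GLR).}
Compute
\begin{equation}\label{EQN_R}
R=\max\left\{r\in\{0,\dots,m\}: r\le R_{base}(\beta_r)\right\},
\end{equation}
and report the rejections of the base procedure at level $\beta_R$.
\end{definition}

\begin{remark}\rm
The procedure makes exactly $R$ rejections. Indeed, $r=R_{base}(\beta_R)$
satisfies $r\ge R$, hence $R_{base}(\beta_r)\ge r$, hence $r\le R$ by
(\ref{EQN_R}). ~\qed
\end{remark}

The rest of this section is not used for the main theorem. Let $L(\beta)$ be an
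error measure of the base procedure at level $\beta$, such as its number of
false rejections. GLR consider the following conditions.

\medskip
\textbf{Condition C1:} $L(\beta)\le\sum_{k=1}^s L_k(\beta)$, where each
$L_k(\beta)$ is a non-increasing function of the $p$-values whose only possible
values are $0$ and one positive constant.

\medskip
\textbf{Condition C2:} There are $c_1,\dots,c_s\ge0$, with sum at most one,
such that $E(L_k(\beta))\le c_k\beta$ for all $k$ and all $\beta>0$.

\medskip
\textbf{Condition C3:} For each $k$ and each bounded, coordinatewise
non-decreasing $\psi$, the map
$\beta\mapsto E(\psi(P_1,\dots,P_m)\mid L_k(\beta)>0)$ is non-decreasing where
it is defined.

\begin{theorem}\label{THM_GENERAL} \emph{(GLR, Theorem 3.1).}
If C1--C3 hold and $R$ is coordinatewise non-increasing in the $p$-values, then
$E(W(R)L(\beta_R))\le\alpha$.
\end{theorem}

\begin{remark}\rm
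GLR do not state the monotonicity of $R$, but they use it when applying C3, and
it cannot be dropped. Take $m=2$, $\alpha=0.05$, $L=V$ and $W(r)=1/\max(r,1)$.
At level $\beta$, reject $H_1$ if $P_1\le0.8\beta$, and reject $H_2$ if
$P_2\le0.2\beta$ and $P_1>0.04$. Under independence, C1--C3 hold with
$(c_1,c_2)=(0.8,0.2)$ and $L_k(\beta)=\ind{P_k\le c_k\beta,\ k\in I_0}$. Let
$H_1$ be true with $P_1$ uniform, and let $H_2$ be false with $P_2=0$. Then
$W(R)V$ equals $1$ if $P_1\le0.04$, equals $1/2$ if $0.04<P_1\le0.08$, and is
zero otherwise. The FDR is therefore $0.06>\alpha$. ~\qed
\end{remark}

\section{Hypotheses with a DAG Structure}

Let $1,\dots,m$ be the vertices of a DAG whose edges point from parents to
children. A vertex $i\ne j$ is an \emph{ancestor} of $j$ if a directed path
leads from $i$ to $j$. Write $\mathcal T_j$ for the set of parents of $j$, and
$\mathcal D_j$ for the set consisting of $j$ and its ancestors. A \emph{leaf}
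is a vertex without children, and $\ell$ is the number of leaves.

\begin{definition} \emph{(DAG Testing Procedure).}
Given critical constants $\alpha_1,\dots,\alpha_m$, work down the graph and
reject $H_i$ when $P_i\le\alpha_i$ and all its parents have been rejected.
Equivalently, $H_i$ is rejected if and only if $P_j\le\alpha_j$ for every
$j\in\mathcal D_i$.
\end{definition}

The critical constants of GLR are built from the weights
\begin{equation}\label{EQN_S}
\ell_i=\sum_{j\text{ a leaf}}s_{i,j},
\qquad\text{where}\qquad
s_{i,j}=
\begin{cases}
0 & \text{if } i\notin\mathcal D_j,\\
1 & \text{if } i=j,\\
|\mathcal T_j|^{-1}\sum_{k\in\mathcal T_j}s_{i,k} & \text{otherwise.}
\end{cases}
\end{equation}
In particular, $\ell_i\ge0$ for all $i$, and $\ell_i=1$ if $i$ is a leaf. We
need only one further fact about these weights. Call a set of vertices an
\emph{antichain} if none of its members is an ancestor of another.

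\begin{lemma}\label{LEM_ANTICHAIN}
Every antichain $\mathcal A$ satisfies $\sum_{i\in\mathcal A}\ell_i\le\ell$.
\end{lemma}

\section{FDR Control on a Directed Acyclic Graph}

Fix $\lambda>0$. The \emph{DAG GELS procedure} is the procedure of Definition
\ref{DEF_GELS} whose base procedure at level $\beta$ is the DAG testing
procedure with critical constants
\begin{equation}\label{EQN_CONSTANTS}
\alpha_i(\beta)=
\begin{cases}
\min\left(\lambda,\dfrac{\beta}{\ell}\right)\dfrac{\ell_i}{1+\lambda\ell_i}
 & \text{if $i$ is not a leaf},\\[3mm]
\min\left(\lambda,\dfrac{\beta}{\ell}\right) & \text{if $i$ is a leaf}.
\end{cases}
\end{equation}

\begin{theorem}\label{THM_MAIN} \emph{(GLR, Theorem 5.1).}
Suppose that the $p$-values are independent, or merely that $P_i$ is
independent of $P_{-i}$ for each $i\in I_0$. Then, for every DAG, every
$\lambda>0$ and every non-increasing $W:\{0,\dots,m\}\to[0,1]$, the DAG GELS
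procedure satisfies
\[
E(W(R)V)\le\alpha .
\]
In particular, with $W(r)=1/\max(r,1)$, it controls the FDR at level $\alpha$.
\end{theorem}

No relation is assumed between the graph and the set $I_0$. Taking $W\equiv1$
shows that the base procedure at level $\alpha$ controls the PFER, which is
Theorem 4.1 of GLR.

\begin{remark}\rm
The idea is easiest to see for a fixed sequence $H_1\to\dots\to H_m$, where
$\ell=\ell_i=1$. Whatever the level, testing cannot get past the first
$p$-value above $q=\lambda/(1+\lambda)$. Let $J$ be its position, with $J=m$ if
there is none. For $i<m$ the critical constant of $H_i$ carries the factor
$1/(1+\lambda)=1-q$, and if $H_i$ is true this factor is at most
$\Pr(P_i>q)$. As a result, each true $H_i$ contributes at most $\alpha\Pr(J=i)$
to the error rate, and these bounds add up to at most $\alpha$. On a general
DAG, the position $J$ becomes an antichain. ~\qed
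\end{remark}

\section{Conclusion}

We have derived the error control of the DAG GELS procedure from a
leave-one-out step and the fact that a path meets an antichain at most once.
The argument also explains the constants (\ref{EQN_CONSTANTS}). The ratio
$\ell_i/\ell$ is the probability that a random path visits $i$. The truncation
at $\lambda$ creates a cutoff above which the $p$-value of a non-leaf blocks
all its descendants. The factor $1/(1+\lambda\ell_i)$ is the probability that a
uniform $p$-value exceeds that cutoff.

\section{Proofs}

\subsection{Proof of Theorem \ref{THM_GENERAL}}

This is the argument of Benjamini and Yekutieli (2001), also followed by GLR,
with disjoint intervals in place of a telescoping sum. Fix $k$ and let
$B_r=\{L_k(\beta_r)>0\}$. Let $r$ range over the values with
$W(r)\Pr(B_r)>0$, since the others contribute nothing. As $L_k(\beta_r)$ is
constant on $B_r$, condition C2 gives
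\[
E\big(W(R)L_k(\beta_R)\big)
=\sum_r W(r)E\big(L_k(\beta_r)\big)\Pr(R=r\mid B_r)
\le c_k\alpha\sum_r\Pr(R=r\mid B_r).
\]
The terms of the last sum are the lengths of the intervals
$\big(\Pr(R<r\mid B_r),\,\Pr(R\le r\mid B_r)\big]$ in $[0,1]$. These are
disjoint, because for $r<t$, condition C3 with $\psi=\ind{R\le r}$ gives
$\Pr(R\le r\mid B_r)\le\Pr(R\le r\mid B_t)\le\Pr(R<t\mid B_t)$. So the sum is
at most one. Summing over $k$ and using C1 finishes the proof. ~\qed

\subsection{Proof of Lemma \ref{LEM_ANTICHAIN}}\label{SEC_LEMMA}

Start at a vertex $j$ and move repeatedly to a uniformly chosen parent, until a
vertex without parents is reached. By conditioning on the first step, the
probability that this path visits $i$ obeys the recursion defining $s_{i,j}$ in
(\ref{EQN_S}), so it equals $s_{i,j}$. Of any two vertices on the path, one is
an ancestor of the other. Hence the path visits at most one member of
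$\mathcal A$, and $\sum_{i\in\mathcal A}s_{i,j}\le1$. Now sum over the $\ell$
leaves $j$. ~\qed

\subsection{Proof of Theorem \ref{THM_MAIN}}\label{SEC_MAIN}

Put $q_i=\lambda\ell_i/(1+\lambda\ell_i)$ if $i$ is not a leaf, and $q_i=0$ if
it is. In both cases $\alpha_i(\beta)=\min(\lambda,\beta/\ell)\,\ell_i(1-q_i)$.
Thus $\alpha_i(\beta_r)$ is non-decreasing in $r$, is at most $q_i$ when $i$ is
not a leaf, and satisfies
\begin{equation}\label{EQN_SLOPE}
W(r)\,\alpha_i(\beta_r)\le\frac{\alpha\ell_i}{\ell}(1-q_i).
\end{equation}
Define the events $G_i$ and the random set $\mathcal A$ by
\[
G_i=\{P_j\le q_j\text{ for every ancestor $j$ of $i$}\},
\qquad
\mathcal A=\{i: P_i>q_i\text{ and $G_i$ occurs}\}.
\]
The set $\mathcal A$ is an antichain, since an ancestor $j$ of one of its
members has $P_j\le q_j$.

Let $R_i$ be the value of (\ref{EQN_R}) when $P_i$ is replaced by $0$. Suppose
that $H_i$ is rejected. Then its ancestors, which are not leaves, are rejected
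too, so $G_i$ occurs. Moreover $P_i\le\alpha_i(\beta_r)$ for every $r\ge R$, so
replacing $P_i$ by $0$ changes none of the numbers $R_{base}(\beta_r)$ with
$r\ge R$. By (\ref{EQN_R}), $R_i=R$. Therefore
\[
W(R)\,\ind{H_i\text{ is rejected}}
\le W(R_i)\,\ind{P_i\le\alpha_i(\beta_{R_i})}\,\ind{G_i}.
\]

Let $i\in I_0$. Both $R_i$ and $G_i$ are determined by $P_{-i}$, which is
independent of $P_i$. Conditioning on $P_{-i}$ and using (\ref{EQN_VALID}),
then (\ref{EQN_SLOPE}), and then $1-q_i\le\Pr(P_i>q_i)$, we obtain
\begin{align*}
E\big(W(R)\,\ind{H_i\text{ is rejected}}\big)
&\le E\big(W(R_i)\,\alpha_i(\beta_{R_i})\,\ind{G_i}\big)
 \le\frac{\alpha\ell_i}{\ell}(1-q_i)\Pr(G_i)\\
&\le\frac{\alpha\ell_i}{\ell}\Pr(P_i>q_i)\Pr(G_i)
 =\frac{\alpha\ell_i}{\ell}\Pr(i\in\mathcal A).
\end{align*}
Summing over $i\in I_0$ and applying Lemma \ref{LEM_ANTICHAIN} to each
realization of $\mathcal A$ gives
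\[
E(W(R)V)\le\frac{\alpha}{\ell}\,E\left(\sum_{i\in\mathcal A}\ell_i\right)
\le\alpha. \quad\qed
\]

\begin{thebibliography}{99}

\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false
discovery rate: a practical and powerful approach to multiple testing.
\emph{J. R. Stat. Soc. B} \textbf{57}, 289--300.

\bibitem{BKY} Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive
linear step-up procedures that control the false discovery rate.
\emph{Biometrika} \textbf{93}, 491--507.

\bibitem{BY} Benjamini, Y. and Yekutieli, D. (2001). The control of the false
discovery rate in multiple testing under dependency. \emph{Ann. Statist.}
\textbf{29}, 1165--1188.

\bibitem{BR} Blanchard, G. and Roquain, E. (2008). Two simple sufficient
conditions for FDR control. \emph{Electron. J. Stat.} \textbf{2}, 963--992.

\bibitem{BN} Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure
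of hypotheses for more powerful multiple testing with FDR control for the
filtered rejection set. arXiv:2509.15444.

\bibitem{GM} Goeman, J. J. and Mansmann, U. (2008). Multiple testing on the
directed acyclic graph of gene ontology. \emph{Bioinformatics} \textbf{24},
537--544.

\bibitem{GLR} Guo, W., Lynch, G. and Romano, J. P. (2018). A new approach for
large scale multiple testing with application to FDR control for graphically
structured hypotheses. arXiv:1812.00258.

\bibitem{IWR} Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform
improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

\bibitem{Lub} Lubell, D. (1966). A short proof of Sperner's lemma.
\emph{J. Combin. Theory} \textbf{1}, 299.

\bibitem{Lyn} Lynch, G. (2014). \emph{The Control of the False Discovery Rate
under Structured Hypotheses}. Ph.D. dissertation, New Jersey Institute of
Technology.

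\bibitem{LG} Lynch, G. and Guo, W. (2016). On procedures controlling the FDR
for testing hierarchically ordered hypotheses. arXiv:1612.04467.

\bibitem{MG} Meijer, R. J. and Goeman, J. J. (2015). A multiple testing method
for hypotheses structured in a directed acyclic graph. \emph{Biom. J.}
\textbf{57}, 123--143.

\bibitem{Mei} Meinshausen, N. (2008). Hierarchical testing of variable
importance. \emph{Biometrika} \textbf{95}, 265--278.

\bibitem{RCWJ} Ramdas, A., Chen, J., Wainwright, M. J. and Jordan, M. I.
(2019). A sequential algorithm for false discovery rate control on directed
acyclic graphs. \emph{Biometrika} \textbf{106}, 69--86.

\bibitem{Rot} Rote, G. (2026). Estimating the number of nodes and paths in a
DAG by following a random path. arXiv:2610.38586.

\bibitem{Sar} Sarkar, S. K. (2008). On methods controlling the false discovery
rate. \emph{Sankhy\=a A} \textbf{70}, 135--168.

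\bibitem{STS} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong
control, conservative point estimation and simultaneous conservative
consistency of false discovery rates: a unified approach.
\emph{J. R. Stat. Soc. B} \textbf{66}, 187--205.

\end{thebibliography}

\end{document}
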